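\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\Reg}{\mathrm{Regret}}

\title{Minimax Variance-Aware Regret for Linear Dueling Bandits\\ with Unknown Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dueling bandits, more reliable comparisons ought to mean smaller regret. Existing
variance-aware bounds capture this only partly: they require a known link function, and they
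blow up as the comparisons become deterministic. We determine how regret depends on noise for
linear utilities on an arbitrary fixed arm set in $\RR^d$. The link is unknown, may be changed
by an adversary in every round, and is only assumed monotone and subadditive. Let $\sigma_t$ be
the scale of the noise in the perceived utility difference in round $t$, and let
$V=\sum_{t=1}^T\sigma_t^2$. We give an algorithm with regret $\tilde O(d\sqrt V+d^2)$, which
improves to $\tilde O(d\sqrt V+d)$ on convex arm sets. It needs no knowledge of the noise, and
the bounds contain no curvature constant. The term $d^2$ cannot be removed: we prove that the
minimax regret is $\tilde\Theta(\min\{T,\ d+(d^2TV)^{1/3},\ d^2+d\sqrt V\})$ for general arm
sets and $\tilde\Theta(\min\{T,\ d+d\sqrt V\})$ for convex ones. Thus one-bit comparisons attain
the variance-aware rate known for numerical rewards on convex arm sets, and in general they
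cannot.
\end{abstract}

\section{Introduction}
For linear bandits with numerical rewards, the effect of noise is well understood. If the reward
in round $t$ has variance $\sigma_t^2$, then regret $\tilde O(d\sqrt{\sum_t\sigma_t^2}+d)$ is
attainable without knowing the variances \citep{zhao2023variance}. This interpolates between
$d\sqrt T$ for constant noise and $d$ for exact observations.

When feedback comes from people, it is often a choice between two alternatives. This is the
\emph{dueling bandit} problem \citep{yue2009,yue2012}. \citet{di2024} asked whether a similar
interpolation holds there. For a known link function $\mu$ with
$\kappa_\mu\le\dot\mu\le L_\mu$, they proved the bound
\[
\tilde O\Big(\frac d{\kappa_\mu}\sqrt{\textstyle\sum_tv_t}
 +d\Big(\frac{L_\mu^2}{\kappa_\mu^2}+\frac1{\kappa_\mu}\Big)\Big),
\]
where $v_t$ is the variance of the binary outcome. They proposed $\tilde O(d)$ as the regret for
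deterministic comparisons.

The low-noise regime is, however, outside the reach of this bound. Consider an annotator who
perceives the utility difference with logistic noise of scale $\sigma$ and reports its sign. As
the annotator becomes more reliable, $L_\mu/\kappa_\mu$ grows exponentially in $1/\sigma$, and at
$\sigma=0$ the assumption on $\mu$ fails. Moreover, $v_t$ is close to $1/4$ whenever the two arms
are nearly equally good, however reliable the annotator is. The counterpart of the reward variance
is $\sigma^2$. Since $\sigma$ is a property of the link, adapting to it means working with links
that are unknown and vary over time. We therefore ask:

\begin{quote}
\emph{How does the optimal regret of dueling bandits depend on the noise in the perceived
utilities, when nothing about that noise is known?}
\end{quote}

We answer this question for linear utilities on a fixed arm set. Our contributions are as follows.
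\begin{itemize}[leftmargin=*]
\item We propose an algorithm, \texttt{CalElim}, with regret $\tilde O(d\sqrt V+d^2)$ on every
compact arm set, where $V=\sum_t\sigma_t^2$. It knows neither $V$ nor the links, which an adaptive
adversary may choose. Deterministic comparisons and heavy-tailed noise are allowed.
\item On convex arm sets its regret is $\tilde O(d\sqrt V+d)$. This is the bound for numerical
rewards, obtained from one bit per round.
\item We show that no algorithm achieves $\tilde O(d\sqrt V+d)$ on all arm sets, even under
Gaussian noise of known variance. With a second upper bound for very small noise, this determines
the minimax regret up to logarithmic factors. It has four regimes, one of which is a plateau at
$d^2$.
\item We develop two tools. The first approximates the gap of every arm from $\tilde O(d)$
comparisons that may end in ties. The second makes elimination safe under an unknown link, by
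calibrating each tie against a reference duel played over the same stretch of time.
\end{itemize}

\paragraph{Notation}
We write $\|x\|$ for the Euclidean norm, $\BB$ for the closed unit ball,
$\|x\|_M=\sqrt{x^\top Mx}$ and $[m]=\{1,\dots,m\}$. Sums of sets are Minkowski sums. The centroid
of a convex body $K$ is $c(K)$. The symbols $\tilde O$ and $\tilde\Theta$ hide fixed powers of
$\log(dT/\delta)$, where $\delta$ is the failure probability. They hide nothing that depends on the
links or the arm set.

\section{Related Work}
\noindent\textbf{Dueling Bandits.}
\citet{yue2012} studied finitely many arms under strong stochastic transitivity and the stochastic
triangle inequality. For linear utilities and a known link, \citet{saha2021} and
\citet{bengs2022} obtained regret $\tilde O(d\sqrt T)$ with constants that depend on the link.
Later work reduces the effect of saturation in the Bradley--Terry model
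\citep{chen2025,zhang2026,benyahmed2026}. Algorithms that need little knowledge of the link have
been developed for continuous convex domains, under smoothness assumptions on a fixed link
\citep{yue2009,kumagai2017,lu2026}.

\noindent\textbf{Variance-Aware Bandits.}
For numerical rewards, see \citet{zhou2021} for known variances and \citet{zhang2021} and
\citet{zhao2023variance} for unknown ones. \citet{zhao2026} obtain finer dependence on the variance
sequence for simple regret on a fixed arm set. For duels, \citet{di2024} and \citet{oh2025} adapt to
the variance of the binary outcome under a known link. We are not aware of an earlier regret bound
for linear dueling bandits that adapts to unknown, time-varying noise in the utilities.

\noindent\textbf{Learning from Exact Comparisons.}
\citet{klmz2017} and \citet{klm2019} showed that sorting a small sample allows many further answers
to be inferred. \citet{cohenaddad2025} applied this to linear optimization over an arbitrary set.
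Their general query bound is of order $d\log|\cA|$ up to logarithmic factors, which is quadratic in
$d$ for rich arm sets. Our first tool builds on these ideas, and Appendix~\ref{app:prior} says what
is borrowed.

\section{Problem Setup}
The learner knows a compact arm set $\cA\subseteq\BB\subset\RR^d$ and a horizon $T\ge2$. Arm $x$
has utility $u(x)=x^\top\theta^*$ for an unknown $\theta^*\in\BB$. In round $t$ an adversary first
selects a link $\psi_t$. It may depend on $\theta^*$ and on the past, but not on the learner's
random choices in round $t$. The learner never sees $\psi_t$. It selects $x_t,y_t\in\cA$ and
observes $o_t\in\{-1,1\}$, whose conditional mean is $\psi_t(u(x_t)-u(y_t))$.

\begin{assumption}\label{as:link}
Each $\psi_t:\RR\to[-1,1]$ is odd and nondecreasing, and
$\psi_t(a+b)\le\psi_t(a)+\psi_t(b)$ for all $a,b\ge0$.
\end{assumption}

Monotonicity and subadditivity are the two conditions of \citet{yue2012}, written for a link. We
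define the noise scale and the total variance by
\[
\sigma_t=\inf\{s>0:\psi_t(s)\ge1/2\},\qquad V=\textstyle\sum_{t=1}^T\sigma_t^2 .
\]
So $\sigma_t$ is the utility difference beyond which the better arm wins with probability at least
$3/4$.
\begin{itemize}[leftmargin=*]
\item Suppose $o_t=\operatorname{sign}(u(x_t)-u(y_t)+\xi_t)$, where $\xi_t$ has a symmetric
unimodal density. Then $\psi_t(s)=\PP(|\xi_t|<s)$ is concave for $s\ge0$, so
Assumption~\ref{as:link} holds. Here $\sigma_t$ is the median of $|\xi_t|$, and
$\sigma_t^2\le2\operatorname{Var}(\xi_t)$. This covers the Bradley--Terry and Thurstone models, and
also Cauchy noise.
\item Deterministic comparisons correspond to $\psi_t=\operatorname{sign}$ and $\sigma_t=0$.
\end{itemize}
With $u^*=\max_{x\in\cA}u(x)$, the objective is the average regret
\[
\Reg(T)=\textstyle\sum_{t=1}^T\big[u^*-\tfrac12(u(x_t)+u(y_t))\big].
\]

\section{Algorithm}
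\subsection{Overview of the Algorithm}
\texttt{CalElim} (Algorithm~\ref{alg:main}) keeps a set $S$ of active arms and works in epochs with
a doubling sample size $n$. An epoch first calls \texttt{Sketch}, which returns a sorted list of
\emph{pivots} and anchors every active arm to a pivot of similar gap. It then searches for a long
suffix of the list whose arms \texttt{Certify} allows it to discard.

Both subroutines reach the environment through a \emph{judge}. This is a procedure that receives
two arms, plays some duels, and either names a winner or declares a tie. We use the parameters
\begin{gather*}
\epsilon=(10dT)^{-4},\qquad k_0=\lceil20d\log(1/\epsilon)\rceil,\qquad
m_0=\lceil6k_0\log_2(1/\epsilon)\rceil+1,\\
Q=2k_0+m_0\lceil\log_2(10/\epsilon)\rceil^2,\qquad R=\lceil4\sqrt Q\,\rceil,\qquad
H=\lceil\log_2T\rceil+2,\\
\iota=\log(6T^2/\delta),\qquad r_n=\sqrt{2n\iota}.
\end{gather*}
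Note that $Q=O(d\log^4(dT))$. The \emph{general version} of the algorithm has
$n_0=\lceil25600\,Q\iota\rceil$. The \emph{convex version}, for convex $\cA$, has
$n_0=\lceil1600\,\iota\rceil$. Execution stops when $T$ rounds have been played.

\begin{algorithm}[ht]
\caption{Calibrated Elimination (\texttt{CalElim})}\label{alg:main}
\begin{algorithmic}[1]
\STATE $S\leftarrow$ a finite $(1/T)$-net of $\cA$ contained in $\cA$
\FOR{$\ell=0,1,2,\dots$}
\STATE $n\leftarrow2^\ell n_0$
\STATE Run \texttt{Sketch} on $S$ with the fixed judge $F_n$; get pivots $p_1,\dots,p_m$ and
anchors $j:S\to[m]$
\STATE $\mathrm{lo}\leftarrow1$, $\mathrm{hi}\leftarrow m+1$
\WHILE{$\mathrm{hi}>\mathrm{lo}+1$}
\STATE $i\leftarrow\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$
\STATE If \texttt{Certify}$(\{x\in S:j(x)\ge i\},p_1,n)$ succeeds, $\mathrm{hi}\leftarrow i$;
otherwise $\mathrm{lo}\leftarrow i$
\ENDWHILE
\STATE $S\leftarrow\{x\in S:j(x)\le\mathrm{lo}\}$; play $(p_1,p_1)$ for $n$ rounds
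\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Sketching Utilities from Wins and Ties}
Without the link, win frequencies cannot be converted into utility differences. \texttt{Sketch}
(Algorithm~\ref{alg:sketch}) uses only two facts: a win gives a halfspace that contains $\theta^*$,
and a tie suggests that a utility difference is small.

Stage I compares arms that the current centroid rates equally. A win shrinks a convex body $K$
around $\theta^*$, and a tie enlarges a matrix $M$. Each can happen only $\tilde O(d)$ times. At the
end the arms fall into $O(1/\epsilon)$ groups of nearly equal utility, however many arms there were.

Stage II repeatedly sorts a small set of group representatives and infers the gaps of half of the
remaining ones. Inference uses the following sets. Take representatives $y_1,\dots,y_k$ and
differences of representatives $z_1,\dots,z_l$, with $k,l\le k_0$. Put
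\begin{equation}\label{eq:region}
Z_i=\epsilon\BB+\sum_{h<i}[-\tfrac12,\tfrac12]\,(y_h-y_{h+1}),\qquad
N=\epsilon^2I+\sum_{h\le l}z_hz_h^\top,\qquad E=\{v:\|v\|_{N^{-1}}\le1\}.
\end{equation}
We call $\bigcup_{i\le k}(y_i+Z_i+E)$ a \emph{region}. It is \emph{admissible} if the $y_i$ are
pivots taken in list order and the $z_h$ are the differences in distinct calls that ended in a tie.

\begin{algorithm}[ht]
\caption{\texttt{Sketch} (input: a finite set $S$ and a judge)}\label{alg:sketch}
\begin{algorithmic}[1]
\STATE $K\leftarrow2\BB$, $M\leftarrow\epsilon^2I$ \hfill\texttt{//Stage I}
\WHILE{some $x,y\in S$ have $|c(K)^\top(x-y)|\le\epsilon$ and $\|x-y\|_{M^{-1}}>1$}
\STATE If $\max_{\theta\in K}|\theta^\top(x-y)|>300d\epsilon$, call the judge on $(x,y)$
\IF{a winner was named}
\STATE $z\leftarrow\text{winner}-\text{loser}$;\quad
$K\leftarrow\{\theta\in K:\theta^\top z\ge-2\epsilon\}$
\ELSE
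\STATE $M\leftarrow M+(x-y)(x-y)^\top$
\ENDIF
\ENDWHILE
\STATE Group $S$ by the value of $\lfloor c(K)^\top x/\epsilon\rfloor$; let $U$ hold one
representative of each group
\STATE Start with an empty list of pivots, to be kept from best to worst \hfill\texttt{//Stage II}
\WHILE{$U\neq\emptyset$}
\STATE\label{ln:net} Choose $X\subseteq U$, $1\le|X|\le m_0$, such that every region containing $X$
contains at least half of $U$
\STATE Insert each $x\in X$ into the list by binary search with the judge; abandon its insertion at
a tie
\STATE\label{ln:region} Choose an admissible region containing $X$
\STATE Anchor each $x\in U$ in this region to a $y_i$ with $x\in y_i+Z_i+E$, and remove it from $U$
\ENDWHILE
\STATE Give each arm the anchor of its representative; then re-anchor each pivot to itself
\STATE \textbf{return} the pivots $p_1,\dots,p_m$ and the index $j(x)$ of the anchor of each $x\in S$
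\end{algorithmic}
\end{algorithm}

Call a judge \emph{honest} if every winner it names has strictly larger utility than the loser. An
honest judge may declare a tie whenever it likes.

\begin{lemma}\label{lem:sketch}
With an honest judge, \texttt{Sketch} is well defined, makes at most $Q$ calls, and returns pivots
with $u(p_1)>\dots>u(p_m)$. Let $\beta^2$ be the sum of $(u(x)-u(y))^2$ over the calls that ended in
a tie, and let $\eta=2\beta+1/T$. Then every $x\in S$ satisfies
\[
|u(x)-u(p_{j(x)})|\le\tfrac12\big(u(p_1)-u(p_{j(x)})\big)+\eta .
\]
In particular, $\max_{x\in S}u(x)\le u(p_1)+\eta$.
\end{lemma}
The errors of the ties add in squares. This is why only the total variance will matter, however
unevenly the adversary distributes it.

\subsection{Fixed and Calibrated Judges}
Each of the following judges is called on a pair $(x,y)$. The last two use a reference pair $(a,b)$
with $u(a)>u(b)$, and $n$ then counts the rounds played so far in the current call.
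\begin{itemize}[leftmargin=*]
\item The \emph{fixed judge} $F_n$ plays $(x,y)$ for $n$ rounds. Let $X$ be the sum of the outcomes.
It names $x$ if $X>r_n$, names $y$ if $X<-r_n$, and otherwise declares a tie.
\item The \emph{calibrated judge} plays $(x,y)$ or $(a,b)$ in each round, according to a fair coin.
Let $X$ and $Y$ be the two sums of outcomes. After each round, if $|X|>r_n$, it names the winner
given by the sign of $X$. Otherwise, if $Y>(2R+1)r_n$, it declares a tie. Otherwise it continues.
\item The \emph{mixture judge} requires $\cA$ to be convex. Let $a_s=(a+b)/2+s(a-b)/R$. In each
round it draws $s\in\{-1,0,1\}$ uniformly, plays $\big((x+a_s)/2,(y+a_0)/2\big)$, and adds the
outcome to $X_s$. If $|X_0|>r_n$, it names the winner given by the sign of $X_0$. Otherwise, if
$X_1>r_n$ and $X_{-1}<-r_n$, it declares a tie. Otherwise it continues.
\end{itemize}
A tie of the fixed judge may just reflect a burst of noise. A tie of the other two proves that
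$|u(x)-u(y)|\le(u(a)-u(b))/R$, whatever the noise was.

\subsection{Certified Elimination}
The learner cannot measure the gap of a pivot. A pivot that loses every duel may trail by $1$ or by
$1/T$, and in the second case an arm anchored to it may be optimal. We therefore measure the
accuracy of a sketch in units of the unknown gap itself.

\texttt{Certify}$(S',p,n)$ picks any $b\in S'$ and repeats the following two steps $H$ times.
\begin{enumerate}[leftmargin=*]
\item Call $F_n$ on $(p,b)$. If it does not name $p$, stop and \emph{fail}.
\item Run \texttt{Sketch} on $S'$ with reference pair $(p,b)$, using the calibrated judge in the
general version and the mixture judge in the convex version. If it has not finished after $Qn$
rounds, stop and \emph{fail}. Otherwise replace $b$ by its first pivot.
\end{enumerate}
If all repetitions finish, \texttt{Certify} \emph{succeeds}.

\section{Main Results}
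\subsection{Variance-Aware Regret Bounds}
\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:link}, with probability at least $1-\delta$, the general version of
Algorithm~\ref{alg:main} satisfies
\[
\Reg(T)=\tilde O\Big(d\sqrt{\textstyle\sum_{t=1}^T\sigma_t^2}+d^2\Big).
\]
If $\cA$ is convex, then with probability at least $1-\delta$ the convex version satisfies
\[
\Reg(T)=\tilde O\Big(d\sqrt{\textstyle\sum_{t=1}^T\sigma_t^2}+d\Big).
\]
\end{theorem}

When the noise is known to be very small, the first bound can be improved.

\begin{theorem}\label{thm:small}
Suppose Assumption~\ref{as:link} holds and the learner knows a number $\bar V$ with $V\le\bar V$
almost surely. Then there is an algorithm with
$\EE[\Reg(T)]=\tilde O\big(d+(d^2T\bar V)^{1/3}\big)$.
\end{theorem}

Let $\mathfrak R(d,T,\bar V)$ be the minimax expected regret on the worst arm set, over instances
with $V\le\bar V$, when the learner knows $\bar V$. Define $\mathfrak R_{\rm cvx}(d,T,\bar V)$ in the
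same way for convex arm sets.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $d_0$ such that, for all $d\ge d_0$, $T\ge2$ and
$\bar V\ge0$,
\[
\mathfrak R\ge\frac c{\log d}\min\big\{T,\ d+(d^2T\bar V)^{1/3},\ d^2+d\sqrt{\bar V}\big\},\qquad
\mathfrak R_{\rm cvx}\ge c\min\big\{T,\ d+d\sqrt{\bar V}\big\}.
\]
The hard instances have Gaussian noise of constant, possibly zero, variance known to the learner.
\end{theorem}

Taking $\delta=1/T$ in Theorem~\ref{thm:main} and using $\Reg(T)\le2T$, we obtain the minimax rates.

\begin{corollary}
For $d\ge d_0$, both bounds of Theorem~\ref{thm:lower} are tight up to powers of $\log(dT)$. For
$T\ge d^2$ and $\bar V\le T^2/d^2$ the rates are:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cccc}
 & $\bar V\le d/T$ & $d/T\le\bar V\le d^4/T$ & $d^4/T\le\bar V\le d^2$ & $\bar V\ge d^2$\\\hline
general arm sets & $d$ & $(d^2T\bar V)^{1/3}$ & $d^2$ & $d\sqrt{\bar V}$\\
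convex arm sets & $d$ & $d+d\sqrt{\bar V}$ & $d+d\sqrt{\bar V}$ & $d\sqrt{\bar V}$
\end{tabular}
\end{center}
\end{corollary}

\begin{remark}
Theorem~\ref{thm:small} confirms, on every fixed arm set, the $\tilde O(d)$ regret that
\citet{di2024} proposed for deterministic comparisons. This rate is fragile. Noise of scale $d^2/T$
per round already raises the minimax regret to $\tilde\Theta(d^2)$. From that level on,
Algorithm~\ref{alg:main} is optimal without knowing $\bar V$, and knowing the link would not improve
the worst case.
\end{remark}

\begin{remark}
For the Bradley--Terry model with noise scale $\sigma$, Theorem~\ref{thm:main} gives
$\tilde O(\sigma d\sqrt T+d^2)$. The additive term $dL_\mu^2/\kappa_\mu^2$ of \citet{di2024} is of
order $de^{4/\sigma}$ in this case. Their result allows the arm set to change between rounds, and
ours does not.
\end{remark}

\begin{remark}\label{rem:context}
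That restriction cannot simply be lifted. With changing arm sets, the regret can be
$\Omega(\sqrt T)$ when $V=0$ and $d=O(\log T)$. Appendix~\ref{app:lower} gives the short proof.
\end{remark}

\subsection{Proof Sketch of Theorem~\ref{thm:main}}
Consider an epoch with sample size $n$. If $F_n$ declares a tie over rounds of total variance $W$,
the utility difference is $\tilde O(\sqrt W/n)$. By Lemma~\ref{lem:sketch}, the sketch therefore
gives every gap up to a constant factor and an additive error $e=\tilde O(\sqrt V/n+1/T)$.

Elimination is safe for a different reason. Let $g$ be the current gap between $p$ and $b$ in
\texttt{Certify}. The next sketch finds an arm within about $g/2$ of the best arm of $S'$. So either
no arm of $S'$ is noticeably better than $p$, or the gap halves. The learner cannot tell which
happened, but it does not need to: after $\log_2T$ halvings the same conclusion holds.

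If \texttt{Certify} runs out of time, then the reference duel was hard to decide, which forces
$g\le e$. The binary search thus leaves only arms of gap $O(e)$. The next epoch has $\tilde O(dn)$
rounds, so it costs $\tilde O(d\sqrt V+1)$. The first epoch costs $\tilde O(dn_0)$. The calibrated
judge must observe a ratio of $R\approx\sqrt d$ between two signals, which takes about $d$ rounds
even without noise. This is the source of $d^2$, and the mixture judge avoids it. The full proof is
in Appendix~\ref{app:main}.

\section{Conclusion}
We determined, up to logarithmic factors, the minimax regret of linear dueling bandits on a fixed
arm set as a function of the total noise in the perceived utilities. On convex arm sets, comparisons
through unknown and changing links match the variance-aware bound for numerical rewards. On general
arm sets they incur an additional cost of up to $d^2$. Two questions remain open. We do not know
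whether the rate of Theorem~\ref{thm:small} is attainable without a bound on the noise. Also, we have
not optimized logarithmic factors or running time. Our algorithm inspects all pairs of active arms,
and an oracle-efficient version would be valuable.

\appendix
\section{Comparison with Prior Works}\label{app:prior}
\citet{saha2021}, \citet{bengs2022} and \citet{di2024} eliminate arms using confidence sets around a
maximum likelihood estimate, which requires the link. We have no likelihood, and the learner never
knows the accuracy of its own sketch. The calibrated judge and \texttt{Certify} take the place of the
confidence set.

Stage II of \texttt{Sketch} adapts the sort-and-infer method of \citet{klmz2017} and
\citet{klm2019}, in the form used for optimization by \citet{cohenaddad2025}. The volume argument for
the sets $Z_i$ is a continuous version of their counting argument. Stage I combines the
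center-of-gravity method, used with one-bit feedback by \citet{lobel2018}, with the determinant
argument familiar from linear bandits \citep{abbasi2011}. Its matrix $M$ is an approximate
counterpart of the subspace of exact ties in \citet{cohenaddad2025}. Running Stage I first is what
removes the factor $\log|S|$ from the number of calls.

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:small}}\label{app:main}
Each call of a judge maintains at most three running sums. The \emph{compensator} of such a sum adds
up the conditional means of its increments, given the past and the current link. Let $\cE$ be the
event that, in every call and for every $n$, each sum is within $r_n$ of its compensator after $n$
rounds of the call. The increments lie in $[-1,1]$. By the Azuma--Hoeffding inequality, the failure
probability for one sum, one starting round and one $n$ is at most $2e^{-\iota}$. Hence
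$\PP(\cE)\ge1-6T^2e^{-\iota}=1-\delta$.

We use three lemmas, proved in Appendix~\ref{app:lemmas}. The first turns a weak signal into a small
utility difference.

\begin{lemma}\label{lem:signal}
Let $I$ be a set of $N$ rounds, $W=\sum_{t\in I}\sigma_t^2$ and $s\ge0$. If
$\sum_{t\in I}\psi_t(s)\le\alpha\sqrt N$ and $N\ge16\alpha^2$, then $s\le4\alpha\sqrt W/N$.
\end{lemma}

\begin{lemma}\label{lem:judge}
On $\cE$, all three judges are honest. Moreover, write $\Delta=u(x)-u(y)$ for the pair being judged
and $g=u(a)-u(b)>0$ for the reference pair.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $n\ge128\iota$ and $F_n$ declares a tie, then $|\Delta|\le12\sqrt{\iota W}/n$, where $W$ is
the sum of $\sigma_t^2$ over the rounds of the call.
\item If the calibrated judge or the mixture judge declares a tie, then $|\Delta|\le g/R$.
\item If $n\ge n_0$ and step 2 of \texttt{Certify} runs out of time, then
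$g\le800\sqrt{\iota V}/n$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:certify}
Suppose $\cE$ holds and $n\ge n_0$. If \texttt{Certify}$(S',p,n)$ succeeds, then
$\max_{x\in S'}u(x)\le u(p)+2/T$. If it fails, then some $b\in S'$ has
$u(p)-u(b)\le800\sqrt{\iota V}/n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $\cE$. Let $S_\ell$ be the active set at the start of epoch $\ell$, and put
\[
n_\ell=2^\ell n_0,\qquad e_\ell=800\sqrt{\iota V}/n_\ell+1/T .
\]
A completed epoch $\ell$ has at least $2^\ell$ rounds, so $O(\log T)$ epochs are started. Each binary
search has $O(\log(dT))$ steps, because there are at most $5/\epsilon$ pivots. Hence epoch $\ell$ has
$\tilde O(dn_\ell)$ rounds.

Consider a completed epoch $\ell$. At its end $\mathrm{hi}=\mathrm{lo}+1$. The discarded set is
either empty or one on which \texttt{Certify} succeeded, and $p_1$ is kept because $j(p_1)=1$. By
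Lemma~\ref{lem:certify}, the best active utility falls by at most $2/T$. Since $S_0$ is a
$(1/T)$-net,
\begin{equation}\label{eq:safe}
\max_{x\in S_\ell}u(x)\ge u^*-(2\ell+1)/T .
\end{equation}

Different calls use disjoint rounds. So Lemma~\ref{lem:judge}(a) gives
$\beta\le12\sqrt{\iota V}/n_\ell$ for the first sketch of the epoch, and thus $\eta\le e_\ell$. Write
$g_i=u(p_1)-u(p_i)$, which increases with $i$. By Lemma~\ref{lem:sketch}, every $x\in S_\ell$
satisfies
\begin{equation}\label{eq:sandwich}
\tfrac12g_{j(x)}-e_\ell\le u(p_1)-u(x)\le\tfrac32g_{j(x)}+e_\ell .
\end{equation}
We claim that $g_{\rm lo}\le4e_\ell$. This is clear if $\mathrm{lo}=1$. Otherwise \texttt{Certify}
failed at index $\mathrm{lo}$, so some $b$ with $j(b)\ge\mathrm{lo}$ has $u(p_1)-u(b)\le e_\ell$. The
left inequality in \eqref{eq:sandwich} then gives $g_{\rm lo}\le g_{j(b)}\le4e_\ell$.

By the right inequality, each surviving arm has $u(p_1)-u(x)\le7e_\ell$. Also
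$\max_{S_\ell}u\le u(p_1)+e_\ell$. With \eqref{eq:safe}, this yields
\[
u^*-u(x)\le8e_\ell+(2\ell+1)/T\qquad\text{for all }x\in\operatorname{conv}(S_{\ell+1}).
\]
Every arm played in epoch $\ell+1$ lies in this convex hull. The terms of order $(\ell+1)/T$
contribute $O(\log T)$ over the whole horizon. The remaining regret of epoch $\ell+1$ is
\[
\tilde O(dn_{\ell+1})\cdot6400\sqrt{\iota V}/n_\ell=\tilde O(d\sqrt V).
\]
Epoch $0$ costs $\tilde O(dn_0)$. This is $\tilde O(d^2)$ in the general version and $\tilde O(d)$ in
the convex version. Summing over the epochs proves both bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
We explore in randomly chosen rounds and never eliminate. Let $q=(d^2\bar V/T^2)^{1/3}+1/T$. If
$q\ge1$, the claim follows from $\Reg(T)\le2T$, so assume $q<1$. Take $\delta=1/T$ and
$L=\lceil\log_2T\rceil$. For $\ell=0,\dots,L$ put
\[
q_\ell=\max\{q,2^{-\ell}\},\qquad n_\ell=\lceil128\,\iota\,q_\ell2^\ell\rceil .
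\]
In epoch $\ell$, each round is an exploration round with probability $q_\ell$, independently. The
epoch ends after $Qn_\ell$ exploration rounds. These rounds run \texttt{Sketch} with $F_{n_\ell}$ on a
finite $(1/T)$-net of $\cA$, and any that are left over are played arbitrarily. Let $w_\ell$ be the
first pivot returned (an arbitrary arm if \texttt{Sketch} does not return, which cannot happen on
$\cE$). The other rounds play $(w_{\ell-1},w_{\ell-1})$; there are none in epoch $0$. After epoch $L$
we always play $(w_L,w_L)$.

The epochs with $q_\ell=q$ contain at most $qT$ exploration rounds in expectation. Every other epoch
contains at most $Q\lceil128\iota\rceil$. So exploration costs $\tilde O(d)+2qT$.

Let $W_\ell$ be the sum of $\sigma_t^2$ over the exploration rounds of epoch $\ell$. The link is
chosen before the coin is tossed, so $\EE W_\ell\le q_\ell\bar V$. On $\cE$,
Lemmas~\ref{lem:sketch} and~\ref{lem:judge}(a) give $u^*-u(w_\ell)\le G_\ell+2/T$, where
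\[
G_\ell=24\sqrt{\iota W_\ell}/n_\ell,\qquad \EE G_\ell\le2^{-\ell}\sqrt{\bar V/q}
\]
by Jensen's inequality. Given the past, epoch $\ell+1$ has expected length at most
$Qn_{\ell+1}/q_{\ell+1}\le512\,\iota Q2^\ell$. At most $T\le2^L$ rounds follow epoch $L$. So the
remaining rounds cost $\tilde O(d\sqrt{\bar V/q}+1)$ in expectation, and the complement of $\cE$ adds
at most $2$. Finally, both $qT-1$ and $d\sqrt{\bar V/q}$ are at most $(d^2T\bar V)^{1/3}$.
\end{proof}

\section{Proof of Lemmas}\label{app:lemmas}
\subsection{Proof of Lemma~\ref{lem:sketch}}
The parameters satisfy $k_0\le840d^2T\le1/\epsilon$, and consequently
\begin{equation}\label{eq:params}
(3/2)^{k_0}\ge\epsilon^{-8d}>(1+4k_0/\epsilon^2)^d,\qquad 303\,d\sqrt{k_0}\,\epsilon\le1/T .
\end{equation}
We will use the following observation twice. Start from the matrix $\epsilon^2I$, and repeatedly
replace the current matrix $N$ by $N+zz^\top$, where $\|z\|\le2$ and $\|z\|_{N^{-1}}>1$. Each step at
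least doubles the determinant. After $k$ steps all eigenvalues are at most $\epsilon^2+4k$, so
$2^k\le(1+4k/\epsilon^2)^d$. By \eqref{eq:params}, there are fewer than $k_0$ steps.

\paragraph{Stage I.}
By the observation, $M$ is updated fewer than $k_0$ times. At a cut, honesty gives
$z^\top\theta^*>0$, and $\|z\|\le2$. So $K$ always contains $\theta^*+\epsilon\BB$.

Consider a cut, and let $\theta$ be uniform on $K$ just before it. The variable $\theta^\top z$ has
mean in $[-\epsilon,\epsilon]$. Since the judge was called, its range contains a point more than
$299d\epsilon$ from the mean. By Lemma~\ref{lem:convex}, its standard deviation exceeds
$299d\epsilon/(d+1)>149\epsilon$, and
\[
\PP(\theta^\top z<-2\epsilon)\ge1/e-3/149>1/3 .
\]
After $k$ cuts we therefore have $(2/3)^k2^d\ge\epsilon^d$, so $k<k_0$ by \eqref{eq:params}. Thus
Stage I makes at most $2k_0$ calls.

Each vector $z$ added to $M$ either comes from a tie or has $|z^\top\theta^*|\le300d\epsilon$. Hence
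\[
\|\theta^*\|_M\le\beta+\epsilon+300d\sqrt{k_0}\,\epsilon .
\]
Two arms $x,y$ in the same group have $|c(K)^\top(x-y)|\le\epsilon$. Since the loop has ended,
$\|x-y\|_{M^{-1}}\le1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:group}
|u(x)-u(y)|\le\beta+301d\sqrt{k_0}\,\epsilon .
\end{equation}
As $\|c(K)\|\le2$, there are at most $5/\epsilon$ groups.

\paragraph{The set in Line~\ref{ln:net} exists.}
A region is specified by at most $3k_0$ representatives. So the number of regions is at most
$(5/\epsilon+1)^{3k_0}\le\epsilon^{-6k_0}<2^{m_0}$. Draw $m_0$ independent uniform elements of $U$. A
region containing less than half of $U$ contains them all with probability at most $2^{-m_0}$. By a
union bound, some outcome of the draw is a valid $X$.

\paragraph{The region in Line~\ref{ln:region} exists.}
By honesty, the list is always in strictly decreasing order of utility. For $x\in X$, let $p(x)=x$ if
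$x$ was inserted. Otherwise let $p(x)$ be the pivot with which it tied.

Scan the differences $x-p(x)$ from ties, and append one to $z_1,z_2,\dots$ whenever it lies outside
the current ellipsoid $E$. By the observation, fewer than $k_0$ are appended. The final $E$ contains
all these differences.

Next scan the pivots $p(x)$, $x\in X$, in list order. Let $y_1$ be the first. When the current
sequence is $y_1,\dots,y_i$, append the next pivot $p$ if $p\notin y_i+Z_i$. At the end every $p(x)$
lies in some $y_i+Z_i$, so the resulting set contains $X$.

It remains to bound the length of the sequence. Let $v=y_{i+1}-y_i\notin Z_i$. The set $Z_i$ is
convex and symmetric, so its chords parallel to $v$ are shorter than $2\|v\|$. Passing to $Z_{i+1}$
lengthens each such chord by $\|v\|$. Hence $\mathrm{vol}(Z_{i+1})\ge\frac32\mathrm{vol}(Z_i)$. Since
$Z_{i+1}\subseteq(\epsilon+i)\BB$, we get $(3/2)^i\le(1+i/\epsilon)^d$. By \eqref{eq:params}, the
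sequence has at most $k_0$ terms.

\paragraph{Number of calls and accuracy.}
Each pass of Stage II removes at least half of $U$. So there are at most
$\lceil\log_2(10/\epsilon)\rceil$ passes. Each insertion takes at most the same number of calls.
Together with Stage I, this gives at most $Q$ calls.

Suppose a representative $x$ lies in the part $y_i+Z_i+E$ of an admissible region. The utilities of
$y_1,\dots,y_i$ decrease, so their successive differences telescope. Also
$\|\theta^*\|_N\le\epsilon+\beta$. By \eqref{eq:region},
\[
|u(x)-u(y_i)|\le\epsilon+\tfrac12\big(u(y_1)-u(y_i)\big)+\|\theta^*\|_N
\le\tfrac12\big(u(p_1)-u(y_i)\big)+2\epsilon+\beta .
\]
Adding \eqref{eq:group} and using \eqref{eq:params} proves the stated inequality for every arm in the
group of $x$. It is trivial for a pivot anchored to itself. The last claim follows because
$u(p_{j(x)})\le u(p_1)$. \qed

\subsection{Proof of Lemma~\ref{lem:signal}}
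Assume $s>0$ and $W<\infty$. Let $k=\lfloor\sigma_t/s\rfloor+1$. Then $ks>\sigma_t$, so
subadditivity gives $k\psi_t(s)\ge\psi_t(ks)\ge1/2$. Hence $\psi_t(s)\ge s/(2(s+\sigma_t))$. This
lower bound is convex and decreasing in $\sigma_t$, and the average of $\sigma_t$ over $I$ is at most
$\sqrt{W/N}$. By Jensen's inequality,
\[
\alpha\sqrt N\ge\frac{Ns}{2(s+\sqrt{W/N})}.
\]
Rearranging gives $s(N-2\alpha\sqrt N)\le2\alpha\sqrt W$. The claim follows because
$N-2\alpha\sqrt N\ge N/2$. \qed

\subsection{Proof of Lemma~\ref{lem:judge}}
Write $\Psi(s)=\sum_t\psi_t(s)$, where the sum is over the rounds played so far in a call. This
function is odd and nondecreasing, and it is subadditive on $[0,\infty)$. The compensators are:
\begin{itemize}[leftmargin=*]
\item $\Psi(\Delta)$ for the fixed judge;
\item $\frac12\Psi(\Delta)$ and $\frac12\Psi(g)$ for the sums $X$ and $Y$ of the calibrated judge;
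\item $\frac13\Psi\big((\Delta+sg/R)/2\big)$ for the sum $X_s$ of the mixture judge.
\end{itemize}
On $\cE$, a sum of absolute value greater than $r_n$ has the same sign as its compensator, and hence
as the argument of $\Psi$. This proves honesty.

(a) A tie implies $\Psi(|\Delta|)\le2r_n=\sqrt{8\iota}\sqrt n$. Apply Lemma~\ref{lem:signal} with
$\alpha=\sqrt{8\iota}$.

(b) At a tie of the calibrated judge, $\Psi(|\Delta|)\le4r_n$ and $\Psi(g)>4Rr_n$. Since $R$ is an
integer,
\[
\Psi(R|\Delta|)\le R\,\Psi(|\Delta|)<\Psi(g).
\]
Monotonicity gives $R|\Delta|<g$. At a tie of the mixture judge, the signs of $X_1$ and $X_{-1}$ give
$\Delta+g/R>0>\Delta-g/R$.

(c) The $N=Qn$ rounds are divided among at most $Q$ calls, of lengths $N_1,N_2,\dots$. By the
Cauchy--Schwarz inequality, $\sum_i\sqrt{N_i}\le\sqrt{QN}$. Call $i$ had not stopped after $N_i-1$
rounds, and its last round adds at most $1$ to $\Psi$.

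For the calibrated judge, this shows that call $i$ has
\[
\Psi(g)\le2(2R+2)r_{N_i}+1\le8R\sqrt{\iota N_i},
\]
where we used $R\ge4$. Since $R\le5\sqrt Q$, summing over the calls gives
$\sum_t\psi_t(g)\le\alpha\sqrt N$ with $\alpha=40Q\sqrt\iota$. The condition $N\ge16\alpha^2$ holds
because $n\ge25600\,Q\iota$. Lemma~\ref{lem:signal} gives $g\le160\sqrt{\iota V}/n$.

For the mixture judge, suppose a call has not stopped after $n'$ rounds. If $|\Delta|\ge g/(2R)$,
then $|X_0|\le r_{n'}$ gives $\Psi(g/(4R))\le6r_{n'}$. If $|\Delta|<g/(2R)$, then the compensators of
$X_1$ and $-X_{-1}$ are both at least $\frac13\Psi(g/(4R))$. One of these two sums is at most
$r_{n'}$, which gives the same inequality. So call $i$ has
\[
\Psi(g/(4R))\le6r_{N_i}+1\le10\sqrt{\iota N_i}.
\]
Apply Lemma~\ref{lem:signal} with $\alpha=10\sqrt{Q\iota}$, which is allowed because
$n\ge1600\iota$. We obtain
\[
g\le4R\cdot\frac{40\sqrt{Q\iota V}}{Qn}\le\frac{800\sqrt{\iota V}}n . \qed
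\]

\subsection{Proof of Lemma~\ref{lem:certify}}
A failure in step 1 means that $b$ won or that there was a tie. The claim then follows from honesty
or from Lemma~\ref{lem:judge}(a). Step 2 is reached only when $u(p)>u(b)$, and a failure there is
covered by Lemma~\ref{lem:judge}(c).

Now suppose \texttt{Certify} succeeds. Let $b_i$ be the value of $b$ at the start of repetition $i$,
and let $g_i=u(p)-u(b_i)$. Step 1 shows that $0<g_i\le2$ for $i\le H$. By Lemma~\ref{lem:judge}(b),
the sketch in repetition $i$ has $\beta\le\sqrt Q\,g_i/R\le g_i/4$. Its first pivot is $b_{i+1}$. So
Lemma~\ref{lem:sketch} gives
\[
\max_{x\in S'}u(x)-u(p)\le g_i/2-g_{i+1}+1/T\qquad\text{for }1\le i\le H-1 .
\]
If $g_{i+1}\ge g_i/2$ for some such $i$, the right side is at most $1/T$. Otherwise
$g_{H-1}\le2\cdot2^{-(H-2)}\le2/T$, and the choice $i=H-1$ gives the bound $2/T$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
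Throughout, $d$ is larger than a suitable absolute constant. Let $D=d-1$. Write
$\RR^d=\RR e_0\oplus\RR^D$, and let $B$ be the unit ball of $\RR^D$. Steps 1 and 2 are standard, and
Step 2 follows \citet{rt2010}. The new term comes from Step 3.

\begin{lemma}\label{lem:gauss}
Let $w\sim\mathcal N(0,(\rho^2/D)I_D)$. A procedure adaptively chooses at most
$n\le10^{-4}D^2s^2/\rho^2$ vectors $z$ with $\|z\|\le2$. For each it observes $w^\top z$ plus
independent $\mathcal N(0,s^2)$ noise. It then lists at most $2D^2$ points of $B$. With probability at
least $0.9$, every listed point $x$ has $w^\top x\le\rho/4$.
\end{lemma}
\begin{proof}
The posterior of $w$ is Gaussian, with some mean $\hat w$ and covariance
$\Sigma\preceq(\rho^2/D)I$. One observation lowers $\operatorname{tr}\Sigma$ by
$\|\Sigma z\|^2/(s^2+z^\top\Sigma z)\le4\rho^4/(D^2s^2)$. By the law of total variance,
$\EE\|\hat w\|^2\le4\cdot10^{-4}\rho^2$. So $\PP(\|\hat w\|>\rho/8)\le0.03$. Given the observations,
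each listed $x$ has $(w-\hat w)^\top x>\rho/8$ with probability at most $e^{-D/128}$. A union bound
finishes the proof.
\end{proof}

\paragraph{Step 1: regret $\Omega(\min\{T,d\})$ on a convex set.}
Take $\cA=\BB$, deterministic comparisons, and $\theta^*$ uniform on the sphere. Fix the learner's
randomness, and let $n=\min\{T,\lfloor d/16\rfloor\}$. Over all outcome sequences, at most $2^{n+1}$
arms can be played in the first $n$ rounds. Each has utility above $1/2$ with probability at most
$e^{-d/8}$. So with probability at least $1/2$, the regret is at least $n/2$.

This proves the theorem when $\bar V=0$. From now on let $\bar V>0$. We use Gaussian noise $\xi_t$ of
variance $s^2=\bar V/T$, so that $\sigma_t\le s$ and $V\le\bar V$. We draw $w$ as in
Lemma~\ref{lem:gauss}, with $\rho\le1/4$. The event $G=\{0.9\rho\le\|w\|\le2\rho\}$ has probability
at least $0.99$, and on $G$ every parameter used below has norm at most $1$. Regret is nonnegative,
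so it suffices to bound $\EE[\Reg(T)\mathbf 1_G]$ from below.

\paragraph{Step 2: regret $\Omega(\min\{T,d\sqrt{\bar V}\})$ on a convex set.}
Take $\cA=B$, $\theta^*=w$ and $\rho=\min\{1/4,Ds/(100\sqrt T)\}$. The outcome of a duel is the sign
of an observation in Lemma~\ref{lem:gauss}. Apply that lemma to the two arms of round $t$. With
probability at least $0.89$, the event $G$ holds and the round costs at least $0.65\rho$. The
expected regret is therefore at least $\rho T/2$. Steps 1 and 2 prove the bound on
$\mathfrak R_{\rm cvx}$.

\paragraph{Step 3: regret $\Omega(n^*/\log d)$, where $n^*=\min\{T,d^2,(d^2T\bar V)^{1/3}\}$.}
If $s>1/(64\sqrt{\log D})$, this follows from Step 2, because $d\sqrt T\ge\min\{T,d^2\}$. Otherwise
put
\[
n=\lfloor c_1n^*/\log d\rfloor,\qquad \rho=\max\{n/T,\ 16s\sqrt{\log D}\},
\]
for a small absolute constant $c_1$. If $n=0$, the claim follows from Step 1, so assume $n\ge1$. We
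have $\rho\le1/4$ and $n\le D^2$. We also have $n\rho^2\le10^{-4}D^2s^2$. Indeed, if $\rho=n/T$, this
follows from $n^3\le c_1^3d^2T^2s^2$. In the other case it follows from $n\log D\le c_1d^2$.

Take $\cA=\{e_0\}\cup B$, and consider the two parameters
\[
\theta^{\rm far}=\tfrac12e_0+w,\qquad \theta^{\rm near}=\tfrac\rho2e_0+w .
\]
Under the first, every visit to $B$ is expensive. Under the second, the best arm is in $B$. We show
that the learner cannot tell them apart without many visits.

Run the learner in an auxiliary environment in which $e_0$ always beats an arm of $B$. All other
duels are answered as under $\theta^{\rm far}$, or equivalently as under $\theta^{\rm near}$. Stop
after the $n$-th round that involves an arm of $B$, or after round $T$ if that comes first. Consider
the following three events.
\begin{itemize}[leftmargin=*]
\item $G$ holds.
\item Every arm of $B$ that was played has $w^\top x\le\rho/4$. Only duels within $B$ carry
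information about $w$, so this has probability at least $0.9$ by Lemma~\ref{lem:gauss}.
\item $|\xi_t|<\rho/4$ in each of the at most $n$ rounds involving $B$. Since
$\rho/4\ge4s\sqrt{\log D}$, this has probability at least $1-2nD^{-8}$.
\end{itemize}
All three hold with probability at least $0.8$. Couple the auxiliary run with the runs under the two
parameters, using the same $w$, the same noise and the same learner randomness. When the three events
hold, $e_0$ beats every arm of $B$ it meets under both parameters. So the three runs coincide up to
the stopping time.

If $n$ rounds involved $B$, then the regret under $\theta^{\rm far}$ is at least
$\frac n2(\frac12-\frac\rho4)\ge n/5$. Otherwise the runs coincide for all $T$ rounds. Under
$\theta^{\rm near}$, every arm played then has utility at most $\rho/2$, while $u^*\ge0.9\rho$. The
regret is at least $0.4\rho T\ge n/5$. Hence one of the two parameters has
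$\EE[\Reg(T)\mathbf 1_G]\ge0.08\,n$.

The bound on $\mathfrak R$ follows from the three steps, because
\[
\min\big\{T,\ d+(d^2T\bar V)^{1/3},\ d^2+d\sqrt{\bar V}\big\}
\le\min\{T,d\}+\min\{T,d\sqrt{\bar V}\}+n^* . \qed
\]

\paragraph{Proof of Remark~\ref{rem:context}.}
This is the apple-tasting argument of \citet{helmbold2000}. Let $N=\lfloor\sqrt T\rfloor$. In
dimension $O(\log T)$, choose unit vectors $v_1,\dots,v_N$ with pairwise inner products at most
$1/4$. In the $i$-th block of $N$ rounds, offer the two arms $0$ and $x_i=\frac12(v_i,-\frac12)$, with
deterministic comparisons. Under $\theta^0=\frac12(0,1)$, every $x_i$ has utility $-1/8$. Under
$\theta^i=\frac12(v_i,1)$, the arm $x_i$ has utility $1/8$ and every other $x_j$ has negative utility.

Let $\pi_i$ be the probability under $\theta^0$ that $x_i$ is ever played. The expected regret under
$\theta^0$ is at least $\sum_i\pi_i/16$. The feedback under $\theta^i$ agrees with that under
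$\theta^0$ until $x_i$ is played, so the expected regret under $\theta^i$ is at least
$(1-\pi_i)N/8$. One of these quantities is at least $N/32$. \qed

\section{Auxiliary Lemmas}
\begin{lemma}[\citealp{kls1995}, Theorem 4.1; \citealp{lv2007}, Lemmas 5.4 and 5.5]
\label{lem:convex}
Let $\theta$ be uniform on a convex body $K\subset\RR^d$, let $z\ne0$, and let $\varsigma$ be the
standard deviation of $\theta^\top z$. Then:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $|(\theta'-c(K))^\top z|\le(d+1)\varsigma$ for every $\theta'\in K$;
\item $\PP\big(\theta^\top z\le c(K)^\top z\big)\ge1/e$;
\item the density of $\theta^\top z$ is at most $1/\varsigma$ everywhere.
\end{enumerate}
\end{lemma}

\end{document}
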